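# Attractors of Typical Analytic Flows with a Nonconstant Analytic Koopman Eigenfunction Are Fixed Points, Periodic Orbits, or Tori

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smooth Koopman eigenfunctions of a stable hyperbolic fixed point or periodic orbit are completely classified when the linearization is diagonalizable and nonresonant. We ask which other attractors typically have regular eigenfunctions at all.

We answer this for real vector fields in dimension $n\ge2$ that extend holomorphically to a fixed bounded complex domain. An attractor is any compact connected asymptotically stable set; no hyperbolicity or transitivity is assumed. For a Baire generic field, an attractor has a nonconstant analytic eigenfunction on a neighborhood if and only if it is a hyperbolic fixed point or periodic orbit. For a prevalent field, the only further possibility is a topological torus on which the flow, after a time change, is conjugate to a minimal linear flow. In particular, near a chaotic attractor of a typical such field, every finite-dimensional Koopman-invariant space of analytic observables consists of constants.

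## 1. Introduction

A Koopman eigenfunction of $\dot x=f(x)$ is an observable satisfying $\dot\psi=\mu\psi$ along trajectories. Each one is an exact linear model of part of the dynamics, and many numerical methods are designed to find them. It is therefore important to know when they exist. The question is only interesting for sufficiently regular functions, since every basin in $\mathbb R^n$ carries infinitely many independent continuous eigenfunctions for each $\mu$ with $\operatorname{Re}\mu<0$.

The existence theory for regular eigenfunctions has concentrated on fixed points, limit cycles, and quasiperiodic tori (Mauroy et al., 2013; Mezić, 2020). For the first two, Kvalheim and Revzen (2021) classified the $C^\infty$ eigenfunctions under nondegeneracy conditions. Kvalheim, Hong and Revzen (2020) examined how broadly that classification applies among fields whose attractor is already a fixed point or periodic orbit. They also asked about typicality in the sense of prevalence.

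Several obstructions are known for other attractors. Kvalheim and Arathoon (2023) characterized the flows that embed in a linear flow, and Liu et al. (2023) found obstructions to injective linearizing maps. These results concern enough observables to separate points. Generic fields have no nonconstant smooth first integral (see Hurley, 1986). Generic flows are topologically mixing on nontrivial homoclinic classes (Abdenur et al., 2004), which restricts imaginary eigenvalues there. Some chaotic attractors are sets of uniqueness for analytic functions (Shumaylov et al., 2025), which excludes decaying analytic eigenfunctions. None of these treats a single eigenfunction with arbitrary eigenvalue on an arbitrary attractor. The natural approach, comparing periodic orbits, would require a closing lemma in a very fine topology.

The contribution of this paper is a converse to the existence theory, for fields holomorphic on a fixed bounded domain. For prevalent fields, one nonconstant analytic eigenfunction forces a connected attractor to be a fixed point, a periodic orbit, or a topological torus that is quasiperiodic up to a time change. For generic fields the tori are excluded as well.

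The main step is a counting argument in the spirit of Kolmogorov and Tikhomirov (1959). We perturb the field by a large family of rapidly oscillating polynomials. If many of the perturbed fields have eigenfunctions, then the difference of two of these eigenfunctions carries the oscillation along the flow. Analyticity limits how much its wavelength can shrink, and this bounds the rate at which trajectories separate.

In §2 we prove the main result, Theorem 11, after the necessary definitions and lemmas. In §3 we give its implications for Koopman models. Appendix A proves a structure theorem for flows with bounded transverse growth.

## 2. Main results

### 2.1 Good vector fields

Fix $n\ge2$ and a bounded connected open set $\Omega\subset\mathbb C^n$ meeting $\mathbb R^n$. After rescaling, $\Omega$ lies in the unit ball. Let $\mathfrak X$ be the real Fréchet space of holomorphic maps $\Omega\to\mathbb C^n$ that are real on $\Omega\cap\mathbb R^n$, with the compact-open topology.

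Each $f\in\mathfrak X$ is a vector field on $\Omega\cap\mathbb R^n$. We write $\Phi^t=\Phi_f^t$ for its local flow, $x_t=\Phi^t(x)$, and $f\psi=D\psi\cdot f$. Invariant measures are always probability measures.

**Definition 1.** An *attractor* is a nonempty compact connected invariant set $A$ that is asymptotically stable. An *analytic eigenfunction near $A$* is a real-analytic function $\psi\not\equiv0$, from a connected open neighborhood of $A$ to $\mathbb C$, with $f\psi=\mu\psi$ for some $\mu\in\mathbb C$.

A *trapping region* is a compact connected domain $N\subset\Omega\cap\mathbb R^n$ with smooth boundary, along which $f$ points strictly inward. Attractors have smooth Lyapunov functions (Wilson, 1969), which can be $C^1$-approximated by polynomials with rational coefficients. Hence there is a countable family $\mathcal N$ with the following property: every neighborhood of every attractor $A$ of every $f$ contains a trapping region $N\in\mathcal N$ with $A=\bigcap_{t\ge0}\Phi^t(N)$. We put $N'=\Phi^1(N)$, and $N_\rho$ denotes the $\rho$-neighborhood of $N$ in $\mathbb C^n$.

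If $f(x)\ne0$, the *linear Poincaré flow* $P^t_x\colon f(x)^\perp\to f(x_t)^\perp$ is $D_x\Phi^t$ followed by orthogonal projection. We say that *$P$ is bounded on $N$* if $\|P_x^t\|$ is bounded over all such $x\in N$ and all $t\ge0$.

Consider the random field

$$\eta(z)=\sum_{\alpha\in\mathbb N_{\ge0}^n}4^{-|\alpha|}a_\alpha z^\alpha ,$$

where the $a_\alpha$ are independent and uniform on $[-1,1]^n$ (cf. Kaloshin and Hunt, 2007). Call a subset of $\mathfrak X$ *null* if it lies in a Borel set that $g+\eta$ almost surely avoids, for every $g\in\mathfrak X$. The law of $\eta$ has compact support, so complements of null sets are *prevalent* in the sense of Hunt et al. (1992).

In a separable Banach space, a *basic ball* is a closed ball with rational radius and center in a fixed countable dense set. Let $\mathscr C$ be the countable family of the following subsets of $\mathfrak X$, where $N\in\mathcal N$, $\rho>0$ is rational, $j\in\mathbb N$, and $\mathcal B$ is a basic ball.

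- $\mathcal E(N,\rho,\mathcal B)$ consists of the $g$ satisfying $g\psi=\mu\psi$ on $N$ for some $(\mu,\psi)\in\mathcal B\subset\mathbb C\times C^1(N,\mathbb C)$, with $\psi$ holomorphic and $|\psi|\le1$ on $N_\rho$.
- $\mathcal F(N,j,\mathcal B)$ consists of the $g$ satisfying $gH=0$ almost everywhere on $N$ for some $j$-Lipschitz $H\in\mathcal B\subset C^0(N,\mathbb R)$.
- $\mathcal L(N,j)$ consists of the $g$ whose linear Poincaré flow has norm at most $j$ along every nonstationary forward orbit segment in $\operatorname{int}N$.

These sets are closed, by Montel's theorem, the Arzelà–Ascoli theorem, and continuity, respectively.

Let $\mathcal P_k$ be the space of real polynomial fields of degree at most $k$. For $w\in\mathcal P_k$, let $|w|$ be the largest modulus of a coefficient.

**Definition 2.** Let $f\in\mathcal C\in\mathscr C$.

1. The field $f$ is *isolated on a line* in $\mathcal C$ if, for some polynomial field $Y$ with rational coefficients, $f+sY\notin\mathcal C$ for all small $s\ne0$.
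2. The field $f$ is *thin* in $\mathcal C$ if, for all large $k$, there is a nonempty finite set $W\subset\{w\in\mathcal P_k:|w|\le64^{-k}\}$ such that
$$\#\{w\in W:g+w\in\mathcal C\}\le\frac{\#W}{k}\quad\text{whenever } g-f\in\mathcal P_k,\ |g-f|\le4^{-k}.\tag{1}$$

A field is *good* if it has neither property in any member of $\mathscr C$, and all its fixed points and periodic orbits are hyperbolic, with distinct nonresonant eigenvalues or nontrivial multipliers.

Here *nonresonant* means that no eigenvalue is a sum, and no multiplier is a product, of two or more of them, with repetition allowed.

**Lemma 3.** *The fields that are not good form a meager null set.*

*Proof.* An interior point of $\mathcal C$ is neither isolated on a line nor thin. Such fields therefore lie in the meager set $\bigcup_{\mathcal C\in\mathscr C}\partial\mathcal C$. We show that they form a null set, and then treat the remaining conditions.

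*Isolated fields.* For fixed $Y$ and $j$, the set of $f\in\mathcal C$ with $f+sY\notin\mathcal C$ for $0<|s|\le1/j$ is a $G_\delta$. It meets each line parallel to $Y$ in a countable set, so it is null by Fubini's theorem.

*Thin fields.* Let $T_k$ be the set of $f\in\mathfrak X$ for which a set $W$ as in (1) exists. It is open because $\mathcal C$ is closed. Conditioned on its coefficients of degree greater than $k$, a translate of $\eta$ is uniformly distributed on a box parallel to $\mathcal P_k$. Cut this box into boxes $B$ with sides between $4^{-k}/2$ and $4^{-k}$.

If $B$ meets $T_k$, then one set $W$ satisfies (1) for all $g\in B$. Translation by $w\in W$ moves at most a fraction $\epsilon_k=2\cdot16^{-k}\dim\mathcal P_k$ of $B$ outside $B$. Integrating (1) over $B$ shows that $\mathcal C$ fills at most a fraction $1/k+\epsilon_k$ of $B$. Thus the probability of $\mathcal C\cap T_k$ tends to zero, and $\mathcal C\cap\liminf T_k$ is null.

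*Fixed points and periodic orbits.* This is the usual Kupka–Smale argument. By second countability it suffices to work near one field and one periodic orbit, with a fixed section and first return map $\Pi_g$. Smooth perturbations move the $1$-jet of $\Pi_g$ at the periodic point in all directions. By $C^2$ approximation, so do finitely many polynomial fields $Y_i$. Hence $(s,x)\mapsto j^1_x\Pi_{g+\sum s_iY_i}$ is locally a submersion.

The excluded jets of fixed points form a countable union of closed semialgebraic sets of codimension greater than $n-1$. Locally, each gives a closed set of fields that meets every translate of $\operatorname{span}\{Y_i\}$ in measure zero. Such a set is null and nowhere dense. For fixed points, use $j^1_xg$ instead. $\square$

### 2.2 An eigenfunction bounds the transverse growth

Throughout this subsection, $f$ is good and $\psi_0$ is a nonconstant analytic eigenfunction near an attractor $A$, with eigenvalue $\mu_0$. Choose a trapping region $N\in\mathcal N$ for $A$ inside the domain of $\psi_0$. After scaling $\psi_0$, choose a rational $\rho<\operatorname{dist}(N',\partial N)$ such that $\psi_0$ is holomorphic and $|\psi_0|\le1$ on $N_\rho$.

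**Lemma 4.** *One of the following holds.*

*(I) $\operatorname{Re}\mu_0<0$.*

*(II) $\mu_0\in i\mathbb R\setminus\{0\}$, $|\psi_0|$ is constant, and $N$ carries exactly one invariant measure.*

*Proof.* Let $(\mu,\psi)$ be an analytic eigenpair with $\psi$ nowhere zero on $N$, and let $\nu$ be an invariant measure on $N$. Suppose $f+sY$ has an eigenpair $(\mu',\psi')$ that is $C^1$-close to $(\mu,\psi)$. Then $\int f\log(\psi'/\psi)\,d\nu=0$, which gives

$$\mu'-\mu=s\int\frac{Y\psi'}{\psi'}\,d\nu .$$

If $\int Y\psi/\psi\,d\nu$ took different values for two invariant measures, this would force $s=0$. For a rational polynomial field $Y$, it would make $f$ isolated on a line in one of the sets $\mathcal E$. By approximation, $\int Y\psi/\psi\,d\nu$ is therefore independent of $\nu$ for every continuous field $Y$.

Suppose $\psi$ is a nonconstant real analytic first integral. Adding a constant makes it positive on $N$. Each of its nonempty level sets in $N$ carries an invariant measure. Taking $Y=\chi(\psi)\nabla\psi$, with $\chi$ a narrow bump function at a regular value, gives a contradiction. So all analytic first integrals are constant, and $\mu_0\ne0$.

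Boundedness of $\psi_0$ on $N$ gives $\operatorname{Re}\mu_0\le0$. If $\operatorname{Re}\mu_0=0$, then $|\psi_0|^2$ is a first integral and hence constant. Taking $\psi=\psi_0$ and $Y=\varphi f$ shows that $\int\varphi\,d\nu$ is independent of $\nu$ for every continuous $\varphi$. $\square$

In case (I), $\psi_0$ vanishes on $A$, because it is bounded along backward orbits in $A$; put $A_0=A$. In case (II), $f$ has no zero in $N$ and has a unique minimal set $A_0$ there. This set lies in the compact invariant set $\partial A$. In both cases $A_0$ is compact, invariant and nowhere dense, and it contains all periodic orbits in $N$.

**Lemma 5.** *For every $\epsilon>0$ there are $T>2$ and a compact set $Z\subset N$, contained in finitely many smooth hypersurfaces and of total area less than $\epsilon$, with the following property. Every orbit starting on $\partial N$ in case (I), or anywhere in $N$ in case (II), meets $Z$ at a time in $[2,T]$.*

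*Proof.* In case (II), take a small transverse disc centered on $A_0$. Every forward orbit accumulates on its center, and compactness gives $T$.

In case (I), surround the finitely many fixed points by small balls in $\Phi^2(N)$ whose boundary spheres have total area less than $\epsilon/2$. There is $\ell>0$ such that no orbit segment in $N$ of duration $1$ that avoids these balls stays in a cube of side $\ell$. The volume of the shell $\Phi^{[T-1,T]}(\partial N)$ tends to zero as $T\to\infty$. By Fubini's theorem, for large $T$ the walls of some cubical grid of mesh $\ell$ meet the shell in area less than $\epsilon/2$. Let $Z$ be this intersection together with the spheres. $\square$

The *spectrum* of a bounded function on $\mathbb R^n$ is the support of its Fourier transform. Put $\kappa=24/\rho$.

**Lemma 6.** *Let $\phi_k$ be holomorphic on $N_\rho$, with $|\phi_k|\le e^{8k}$ there and $|\phi_k|\le C$ on $N$. Let $z_k\in N'$. Then a subsequence of $\phi_k(z_k+\cdot/k)$ converges locally uniformly on $\mathbb C^n$ to a function $F$ that is bounded on $\mathbb R^n$ and has spectrum in the closed ball of radius $\kappa$. Moreover,*

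$$|F(x)-F(0)|\le\kappa|x|\sup_{\mathbb R^n}|F|\qquad(x\in\mathbb R^n).\tag{2}$$

*Proof.* We may assume $C\ge1$. Take real $x$ and $v\ne0$ with $|x-z_k|,|v|<\rho/2$. Apply the two-constants theorem to $s\mapsto\phi_k(x+sv/|v|)$ on the upper half-disc of radius $\rho/2$. At $i|v|$, the circular arc has harmonic measure $\frac4\pi\arctan(2|v|/\rho)\le3|v|/\rho$. Hence $|\phi_k(x+iv)|\le Ce^{\kappa k|v|}$.

Montel's theorem gives a limit with $|F(z)|\le Ce^{\kappa|\operatorname{Im}z|}$. The claim about the spectrum is the Paley–Wiener–Schwartz theorem, and (2) is Bernstein's inequality. $\square$

**Proposition 7.** *$P$ is bounded on $N$.*

*Proof.* For a covector $\xi$ at $y$ that annihilates $f(y)\ne0$, put $\xi_t=\xi\circ(D_y\Phi^t)^{-1}$. Let $K=30n\kappa$. We first prove that

$$\min\big(|\xi_{t_-}|,|\xi_{t_+}|\big)\le K|\xi|\quad\text{whenever } t_-<0<t_+\text{ and } y_{t_-}\in\operatorname{int}N'.\tag{3}$$

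Suppose (3) fails. Normalize $|\xi|=1/(30n)$, so that $|\xi_{t_\pm}|>\kappa$. Failure is an open condition, so we may assume that $y\notin A_0$ and that $\partial_e\psi_0(y)\ne0$ for some coordinate vector $e$. We will show that $f$ is thin in a set $\mathcal E(N,\rho,\mathcal B)$.

*Step 1: oscillating perturbations.* Since $y$ is not periodic, there is a disc $\Delta$ about $0$ in $f(y)^\perp\cong\mathbb R^{n-1}$ such that $(\sigma,t)\mapsto\Phi^t(y+\sigma)$ embeds $\Delta\times[t_-,t_+]$ in $N'$. We use $(\sigma,t)$ as coordinates on the image. The derivative of the function $\xi\cdot\sigma$ at $y_t$ is $\xi_t$. We can therefore choose a closed ball $\Xi\subset\mathbb R^{n-1}$ about $\xi$, and choose $\Delta$ and $t_0>0$ small, so that for all $m\in\Xi$,

$$|D(m\cdot\sigma)|>\kappa\ \text{ where }t=t_\pm,\qquad|D(m\cdot\sigma)|<\tfrac1{20n}\ \text{ where }|t|\le t_0.\tag{4}$$

Take smooth cutoffs $\chi_1(\sigma)$ and $\chi_2(t)$ with values in $[0,1]$, supported in $\operatorname{int}\Delta$ and $(-t_0,t_0)$. Arrange that $\chi_2(0)=1$ and that $\chi_1=1$ near a cube $[0,\ell]^{n-1}$. If $\Delta$, $t_0$ and a basic ball $\mathcal B\ni(\mu_0,\psi_0)$ are small enough, then

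$$I(\sigma)=\int\chi_2(t)\,e^{-\mu t}\,\partial_e\psi(\sigma,t)\,dt\tag{5}$$

is bounded away from zero, uniformly over $\sigma\in\Delta$ and over all $\mu$ and $\psi$ occurring in $\mathcal B$. We also require, on $\mathcal B$, that $\operatorname{Re}\mu\le\frac12\operatorname{Re}\mu_0$ in case (I) and that $\psi$ have no zero on $N$ in case (II).

Let $\mathcal T$ be the space of real trigonometric polynomials $p(\sigma)$ with period $\ell$ in each variable and frequencies in $\pm k\Xi$. Give it the supremum norm. For some $c>0$ and all large $k$, we have $\dim\mathcal T\ge ck^{n-1}$. Put $R_p=\chi_1\chi_2\,p\in C_c^\infty(\mathbb R^n)$.

For large $k$ there are real polynomials $Q_p$ of degree at most $k$, linear in $p$, with

$$\sup_N|Q_p-R_p|\le\|p\|/k,\qquad|Q_p\,e|\le e^k\|p\|.\tag{6}$$

Indeed, $p$ has $O(k^{n-1})$ Fourier coefficients, each at most $\|p\|$ in modulus. By (4) and nonstationary phase, $|\widehat{R_p}(\omega)|\le C_l|\omega|^{-l}\|p\|$ for every $l$ when $|\omega|\ge k/(10n)$. Discard these frequencies in the Fourier inversion formula. For the others, replace $e^{i\omega\cdot x}$ by its Taylor polynomial of degree $k$. This polynomial has error at most $2^{-k}$ on the real unit ball, and its coefficients are at most $e^{k/10}$. Integrating in $\omega$ gives (6).

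By a volume comparison, the ball of radius $e^{-6k}$ in $\mathcal T$ contains an $e^{-7k}$-separated set $\mathcal W$ with $\#\mathcal W\ge e^{ck^n}$. By (6), the fields $Q_p\,e$ with $p\in\mathcal W$ are distinct and have coefficients at most $64^{-k}$. They form our set $W$.

*Step 2: counting.* By Lemma 5 we can fix $Z$ and $T$ so that, for large $k$, the set $Z$ has a $1/(2\kappa k)$-net $S\subset Z$ with $\#S+1\le ck^{n-1}/40$.

Suppose that (1) fails for $\mathcal C=\mathcal E(N,\rho,\mathcal B)$ along a sequence $k\to\infty$, for fields $g=g_k$. All limits below are taken along subsequences of this sequence. For more than $e^{ck^n}/k$ elements $p\in\mathcal W$, the field $g+Q_p\,e$ has an eigenpair $(\mu_p,\psi_p)$ as in the definition of $\mathcal C$.

Record $\mu_p$ and the values of $\psi_p$ on $S$, each to accuracy $e^{-8k}$. There are at most $e^{17k(\#S+1)}\le e^{ck^n/2}$ possible records, so two elements $p\ne q$ have the same record. Put

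$$u=\frac{p-q}{\|p-q\|},\qquad\phi=\frac{\psi_q-\psi_p}{\|p-q\|},\qquad G=g+Q_q\,e,\qquad\mu=\mu_q .$$

Then $\|u\|=1$, $|\phi|\le e^{8k}$ on $N_\rho$, and $|\phi|\le e^{-k}$ on $S$. Subtracting the two eigenvalue equations and using (6) gives

$$G\phi-\mu\phi=R_u\,\partial_e\psi_p+o(1)\quad\text{uniformly on }N.\tag{7}$$

Since $G-f=O(2^{-k})$ uniformly, $N$ is a trapping region for $G$. For bounded times, the flows of $G$ and $f$ differ by $O(2^{-k})$. In case (II), $\operatorname{Re}\mu=0$, because $|\psi_q|$ is bounded above and away from zero on $N$.

*Step 3: $\phi$ is bounded on $N$, uniformly in $k$.* Suppose instead that $\max_N|\phi|\to\infty$, and put $\tilde\phi=\phi/\max_N|\phi|$. The right side of (7) is bounded, so

$$\tilde\phi(\Phi_G^t(x))=e^{\mu t}\tilde\phi(x)+o(1)$$

uniformly for $x\in N$ and $0\le t\le T+1$. In case (I) this holds uniformly for all $t\ge0$.

In case (II), let $x_k$ be a maximum point of $|\tilde\phi|$. In case (I), the backward $G$-orbit of a maximum point cannot stay in $N$; let $x_k$ be the point where it reaches $\partial N$. In both cases $|\tilde\phi(x_k)|\to1$.

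Choose $t_k\in[2,T]$ with $z_k=\Phi^{t_k}(x_k)\in Z$. We may assume $e^{t_k\operatorname{Re}\mu}\to a>0$. Real points within $O(1/k)$ of $z_k$ lie in $\Phi_G^{t_k-o(1)}(N)$. Hence the limit $F$ of $\tilde\phi(z_k+\cdot/k)$ given by Lemma 6 satisfies

$$|F(0)|=a=\sup_{\mathbb R^n}|F|.$$

But $\tilde\phi\to0$ on $S$, so $F$ has a real zero within $1/(2\kappa)$ of the origin. This contradicts (2).

*Step 4: comparing spectra.* Integrate (7) along the $G$-orbit of $y+\sigma$. The function $R_u$ is $O(k)$-Lipschitz, so the $f$-orbit can be used on the right side. Where $\chi_1(\sigma)=1$, we obtain

$$e^{-\mu t_+}\phi\big(\Phi_G^{t_+}(y+\sigma)\big)-e^{-\mu t_-}\phi\big(\Phi_G^{t_-}(y+\sigma)\big)=I(\sigma)u(\sigma)+o(1),\tag{8}$$

where $I$ is given by (5) with $\psi=\psi_p$.

Choose $\sigma_k\in[0,\ell]^{n-1}$ with $|u(\sigma_k)|=1$, and assume that $\sigma_k$, $\mu$ and $I(\sigma_k)$ converge. Substitute $\sigma=\sigma_k+v/k$ in (8). By Bernstein's inequality, the right side converges along a subsequence, locally uniformly in $v$. Its limit is a nonzero bounded function with spectrum in $\pm\Xi$.

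By Step 3 and Lemma 6, the rescalings of $\phi$ at $z_k^\pm=\Phi^{t_\pm}(y+\sigma_k)$ converge to functions $F_\pm$ with spectra in the ball of radius $\kappa$. Let $z^\pm=\lim z_k^\pm$. Since $G\phi$ is bounded, $F_\pm$ is constant in the direction $f(z^\pm)$. Thus $F_\pm=E_\pm\circ D_{z^\pm}\sigma$ for bounded functions $E_\pm$ on $\mathbb R^{n-1}$.

The spectrum of $F_\pm$ consists of the covectors $D_{z^\pm}(m\cdot\sigma)$ with $m$ in the spectrum of $E_\pm$. By (4), the spectra of $E_\pm$ miss $\pm\Xi$. But the left side of (8) converges to a linear combination of $E_+(v)$ and $E_-(v)$, which is a contradiction.

So (1) holds for all large $k$, and $f$ is thin. Since $f$ is good, this proves (3).

*Step 5: conclusion.* Suppose $\|P^t_x\|>K$ for some $x\in\operatorname{int}N'$ and $t>0$. Covectors annihilating $f$ are transported by the inverse transpose of $P$. Hence some such $\xi$ at $x_t$ has $|\xi_{-t}|>K|\xi|$, and so do all nearby ones at nearby points. By (3), these covectors satisfy $|\xi_s|\le K|\xi|$ for all $s>0$. Therefore $(P^s_y)^{-1}$ is uniformly bounded for $s\ge0$ and $y$ in some closed ball $B$. We may take $B$ disjoint from $A_0$.

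In case (I), orbits spend a uniformly bounded time in $B$, so $\int_0^\infty\operatorname{vol}\Phi^s(B)\,ds<\infty$. Also,

$$|\det D_y\Phi^s|=|\det P^s_y|\,\frac{|f(y_s)|}{|f(y)|}.$$

So almost every forward orbit from $B$ has finite length and converges to a fixed point. Stable manifolds of saddles have measure zero, so some orbit from $B$ converges to a hyperbolic sink. Along it $P^s_y\to0$, a contradiction.

In case (II), the form $d\arg\psi_0$ is invariant and is a nonzero constant on $f$. Hence $(D_y\Phi^s)^{-1}$ is also uniformly bounded on $B$. It follows that $\Phi^s(B)$ contains a ball of fixed radius about the image of the center of $B$. That orbit accumulates on $A_0$, so $B$ meets $A_0$, again a contradiction.

Thus $P$ is bounded on $\operatorname{int}N'$. Every orbit in $N$ enters this set by time $2$, so $P$ is bounded on $N$. $\square$

### 2.3 Attractors with bounded transverse growth

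Let $D_x(r)$ be the closed disc of radius $r$ about $x$ in $x+f(x)^\perp$. The *holonomy* $h^t_x$ sends a point of this disc to the point of its orbit in $x_t+f(x_t)^\perp$ that is obtained by continuation in $t$.

**Lemma 8.** *Suppose $\|P^t\|\le K$ on a trapping region $N$. Let $M\subset\operatorname{int}N$ be compact and forward invariant, with no fixed points. Then there is $r_0>0$ such that $h_x^t$ is defined and $2K$-Lipschitz on $D_x(r_0)$, for all $x\in M$ and $t\ge0$.*

*Proof.* Choose $r_1$ so small that $f$ is nearly constant on each $D_x(r_1)$ with $x\in M$. As long as the images stay in such discs, the holonomy continues, and time along the corresponding orbits runs at nearly unit rate. Its derivative is a linear Poincaré map composed with two near-isometries, so it has norm at most $2K$. With $r_0=r_1/(4K)$, the images therefore never leave these discs. $\square$

**Lemma 9.** *Let $f$ be good, and let $P$ be bounded on a trapping region $N\in\mathcal N$ for $A$. Then either $A$ is a fixed point, or $N$ contains no fixed point and exactly one minimal set.*

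*Proof.* The linear Poincaré flow is unbounded near a source. It is also unbounded along the stable manifold $W^s$ of a saddle, since it expands $\mathbb R^n/TW^s$. So every fixed point in $N$ is a sink.

Let $B$ be the basin of such a sink. The set $N'\cap\partial B$ is compact and forward invariant, and it contains no fixed point. By Lemma 8, orbits starting near it stay near it, so they cannot converge to the sink. Hence $N'\cap\partial B$ is empty. Thus $N'\subset B$, and $A$ is the sink.

Now suppose that $N$ contains no fixed point but has distinct minimal sets $M_0$ and $M_1$. The function

$$H(x)=\liminf_{t\to\infty}\operatorname{dist}(x_t,M_0)$$

is constant on orbits. By Lemma 8 it is $j$-Lipschitz on $N$ for some $j$. It equals $0$ on $M_0$ and some $b>0$ on $M_1$.

Take a smooth path $c\colon[0,1]\to N'$ from $M_0$ to $M_1$, and write

$$\partial_a\Phi^t(c(a))=v(a,t)+\tau(a,t)f,\qquad v\perp f .$$

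Then $v$ is bounded. The variational equation gives $\partial_t\tau=\langle(Df+Df^{\mathsf T})v,f\rangle/|f|^2$, so $|\partial_t\tau|\le C$ for some $C$.

Average the point masses at $\Phi^t(c(a))$ over $(a,t)\in[0,1]\times[0,T]$. Along a sequence $T\to\infty$, these averages converge to an invariant measure $\nu$. The same averages weighted by $v$ converge to $V\nu$, for a bounded measurable field $V$.

If $u$ is $C^1$ and $|u-H|\le\epsilon$ on $N'$, then

$$b-2\epsilon\le\int_0^1\Big(Du\cdot v+\tau\,\partial_t\big[(u-H)(\Phi^t(c(a)))\big]\Big)\,da .$$

Average in $t$ and integrate the second term by parts. For a suitably small $\epsilon$, this gives

$$\int Du\cdot V\,d\nu\ge b-(2+2C)\epsilon\ge b/2 .$$

Choose a basic ball $\mathcal B\ni H$ of diameter less than $\epsilon$. Choose a rational polynomial field $Y$ with $j\|Y-V\|_{L^1(\nu)}\le b/4$. Suppose $f+sY\in\mathcal F(N,j,\mathcal B)$. Mollifying its first integral gives functions $u$ with $|u-H|\le\epsilon$, $|Du|\le j$ and $(f+sY)u\to0$ uniformly on $N'$. Since $\int fu\,d\nu=0$ and $\int Yu\,d\nu\ge b/4$, we get $s=0$. So $f$ is isolated on a line in $\mathcal F(N,j,\mathcal B)$, a contradiction. $\square$

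The next result needs no typicality assumption. It is a Lipschitz analogue, for attractors, of the theorem of Carrière (1984) that orbit closures of Riemannian flows are tori. We prove it in Appendix A.

**Proposition 10.** *Let $N$ be a trapping region for a smooth field $f$, and let $A=\bigcap_{t\ge0}\Phi^t(N)$. Suppose that $N$ contains no fixed point and exactly one minimal set, and that $P$ is bounded on $N$.*

*Then there is a smooth closed $1$-form $\zeta$ on $N$ with $\zeta(f)>0$. The flow of $f/\zeta(f)$ on $A$ is topologically conjugate to a linear flow with rationally independent frequencies on a torus $\mathbb T^d$, $d\ge1$. Restriction gives an isomorphism $H^1(N;\mathbb Z)\cong H^1(A;\mathbb Z)$.*

### 2.4 The main theorem

**Theorem 11.** *Let $n\ge2$, and let $\mathfrak X$ be the space of real holomorphic vector fields on the bounded domain $\Omega$.*

*(a) For all $f$ in a prevalent and residual subset of $\mathfrak X$, every attractor $A$ with a nonconstant analytic eigenfunction near it is one of the following:*

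1. *a hyperbolic fixed point;*
2. *a hyperbolic periodic orbit;*
3. *a topological torus of dimension at least $2$, on which a smooth time change of the flow is topologically conjugate to a linear flow with rationally independent frequencies.*

*In each case $P$ is bounded on a trapping region for $A$.*

*(b) For all $f$ in a residual subset of $\mathfrak X$, an attractor has a nonconstant analytic eigenfunction near it if and only if it is a hyperbolic fixed point or a hyperbolic periodic orbit.*

**Remark 12.** The conclusion of (a) is unchanged when $f$ is multiplied by a positive constant. It therefore holds almost surely for $g+\varepsilon\eta$, for every $g\in\mathfrak X$ and every $\varepsilon>0$. One should not expect to remove the tori from (a), since KAM theory produces quasiperiodic attractors for parameter sets of positive measure (Broer et al., 1996).

**Remark 13.** We do not claim that the tori in (a) are smooth. The theorem makes no assertion about eigenfunctions that are merely $C^\infty$, or about a prescribed field or a prescribed finite-dimensional family of fields.

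*Proof.* *Prevalence.* Part (a) holds for every good field, by Proposition 7, Lemma 9 and Proposition 10. Now apply Lemma 3.

*Existence.* This direction of (b) is classical. At a hyperbolic sink $p$, let $w$ be a left eigenvector of $D_pf$ whose eigenvalue $\mu$ has largest real part. Then $e^{-\mu t}w(\Phi^t-p)$ converges uniformly on a complex neighborhood of $p$, and the limit is an eigenfunction with derivative $w$ at $p$.

For a stable hyperbolic orbit of period $\tau_0$, let $\Pi$ and $\tau$ be the return map and return time of a section. The series $\sum_j(\tau\circ\Pi^j-\tau_0)$ converges on a complex neighborhood of the periodic point. Hence the asymptotic phase is analytic, and it gives an eigenfunction with eigenvalue $2\pi i/\tau_0$.

*Exclusion of tori.* The good fields that are interior to every member of $\mathscr C$ containing them form a residual set. Suppose such an $f$ has an eigenpair $(\mu_0,\psi_0)$ near an attractor of the third kind. Take $N$ as in §2.2 and $\zeta$ as in Proposition 10.

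There is a connected open neighborhood $\mathcal V$ of $f$ in which every $g$ has the following properties:

- $N$ is a trapping region for $g$;
- $\zeta(g)$ is bounded below on $N$ by a uniform positive constant;
- the linear Poincaré flow of $g$ is bounded on $N$ by a uniform constant;
- $g$ has an analytic eigenpair close to $(\mu_0,\psi_0)$.

We claim that each $g\in\mathcal V$ has only one minimal set in $N$. Otherwise, take ergodic measures $\nu_1,\nu_2$ on two minimal sets, and a real polynomial $\varphi$ whose integrals against them differ. For small $s$, the field $e^{-s\varphi}g$ lies in $\mathcal V$, so its eigenpair satisfies $g\psi_s=\mu_se^{s\varphi}\psi_s$. Put $J_i(s)=\int e^{s\varphi}d\nu_i$.

In case (II), $\psi_s/\psi_0$ has a logarithm on $N$. Hence $\mu_sJ_i(s)=\int g\psi_0/\psi_0\,d\nu_i$, which is independent of $s$.

In case (I), $\psi_s$ vanishes to a constant finite order $m$ on the support of $\nu_i$. There $D^m\psi_s$ is a continuous, nowhere zero field of $m$-linear forms. Pullback by the flow multiplies it by $\exp\int_0^t\mu_se^{s\varphi}$. By Oseledets' theorem, $J_i(s)\operatorname{Re}\mu_s$ is a sum of $m$ Lyapunov exponents of $\nu_i$.

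In both cases the continuous function $J_1/J_2$ takes only countably many values near $s=0$. Its derivative at $0$ is nonzero, which is a contradiction. This proves the claim.

By Proposition 10, each $g\in\mathcal V$ has a unique invariant measure $\nu_g$ on $N$. By uniqueness, $\nu_g$ depends continuously on $g$. So does the asymptotic cycle (Schwartzman, 1957)

$$\Theta_g\colon H^1(N;\mathbb R)\to\mathbb R,\qquad\Theta_g[\beta]=\int\beta(g)\,d\nu_g .$$

By rational independence, $\Theta_g$ vanishes on no nonzero integral class. The ratios of its values on an integral basis are thus irrational and continuous in $g$, so they are constant on $\mathcal V$. Since $\dim H^1(N;\mathbb R)\ge2$, there are a closed form $\beta$ and a smooth loop $c$ with $\int_c\beta=1$ and $\Theta_g[\beta]=0$ for all $g\in\mathcal V$.

Let $\Psi_g$ be the flow of $g/\zeta(g)$. It preserves $\zeta$, and its transverse derivative is a linear Poincaré map of $g$. Hence $D\Psi_g^t$ is bounded on $N$, uniformly in $t\ge0$ and $g\in\mathcal V$. The closed forms

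$$\beta_{g,T}=\frac1T\int_0^T(\Psi^t_g)^*\beta\,dt$$

are therefore uniformly bounded, and they are cohomologous to $\beta$. By unique ergodicity, $\beta_{g,T}(g)\to0$ uniformly on $N$ as $T\to\infty$.

Average the tangent vectors of the loops $\Psi_f^t\circ c$ over time, as in Lemma 9. By unique ergodicity and the derivative bound, a limit has the form $V\nu_f$ with $V$ bounded. These loops are homotopic to $c$, so $\int\beta_{g,T}(V)\,d\nu_f=1$.

Choose a polynomial field $Y$ so close to $V$ in $L^1(\nu_f)$ that $\int\beta_{g,T}(Y)\,d\nu_f\ge1/2$ for all $g$ and $T$. For $g=f+sY\in\mathcal V$ with $s>0$,

$$\int\beta_{g,T}(g)\,d\nu_f=\Theta_f[\beta]+s\int\beta_{g,T}(Y)\,d\nu_f\ge s/2 .$$

The left side tends to zero as $T\to\infty$. This contradiction completes the proof. $\square$

## 3. Implications for the existence and classification of Koopman eigenfunctions

### 3.1 Finite-dimensional invariant subspaces

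**Corollary 14.** *Let $f$ be as in Theorem 11(a). Suppose an attractor $A$ has positive topological entropy, or has an invariant measure with a positive Lyapunov exponent, or is not minimal. Then every finite-dimensional space of analytic functions on a connected neighborhood of $A$ that is invariant under $\psi\mapsto f\psi$ consists of constants.*

*Proof.* None of the three kinds of attractor has any of the listed properties. If the space contains a nonconstant function, take an eigenvector modulo constants, so that $f\psi=\mu\psi+c$. If $\mu\ne0$, then $\psi+c/\mu$ is a nonconstant eigenfunction. If $\mu=0$, then $c=0$ because $\psi$ is bounded on $A$. Both alternatives contradict Theorem 11. $\square$

For example, the Lorenz system at the classical parameters has a trapping ellipsoid containing a hyperbolic saddle. Both persist under small perturbations. Choose $\Omega$ to contain the ellipsoid. After adding $\varepsilon\eta$ with $\varepsilon$ small, the system almost surely has no nontrivial exact finite-dimensional linear model whose observables are analytic on that ellipsoid.

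### 3.2 Classification for all attractors

A *principal* eigenfunction of a stable fixed point or periodic orbit is one that vanishes on the attractor and has nonzero derivative there.

**Corollary 15.** *For generic $f\in\mathfrak X$, let $\psi$ be an analytic eigenfunction near any attractor $A$.*

1. *If $A$ is a fixed point, then $\psi$ is a polynomial in principal eigenfunctions and their conjugates.*
2. *If $A$ is a periodic orbit, then $\psi$ is a polynomial in principal eigenfunctions, their conjugates, and the phase eigenfunction and its inverse.*
3. *In every other case, $\psi$ is constant.*

*Proof.* The first two statements hold for all $C^\infty$ eigenfunctions when the attractor is hyperbolic with diagonalizable nonresonant linearization (Kvalheim and Revzen, 2021; see Kvalheim et al., 2020, §3.3). Good fields satisfy these hypotheses. The third statement is Theorem 11(b). $\square$

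## Appendix A. Proof of Proposition 10

We use two results on topological groups. Every locally compact local group is locally isomorphic to a topological group (van den Dries and Goldbring, 2010). A locally compact, locally connected, finite-dimensional metrizable group is a Lie group (Montgomery and Zippin, 1955).

The inclusions $\Phi^t(N)\subset N$ are homotopy equivalences, so $N$ and $A$ have the same Čech cohomology. The backward orbit of any $x\in A$ accumulates on the unique minimal set. By Lemma 8, $x$ belongs to that set. So $A$ is minimal.

If $A$ is a periodic orbit, a closed form with positive period on $A$ satisfies (9) below, and we pass to the last step. Otherwise $A$ contains no periodic orbit, as we now assume. Write $D_x$ for a normal disc of small fixed radius, and let $K$ bound $P$.

*An invariant transverse distance.* For nearby $x,y\in A$, let $\bar y$ be the local projection of $y$ to $D_x$ along the flow. Put

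$$\delta(x,y)=\sup_{t\ge0}|h^t_x(\bar y)-x_t|.$$

By Lemma 8, $|\bar y-x|\le\delta(x,y)\le2K|\bar y-x|$. The function $\delta$ is continuous, because slightly moved orbits follow the original two uniformly for all positive time. It does not increase under forward holonomy.

An invariant measure induces finite measures $\nu_x$ on the sets $A\cap D_x$. They are preserved by holonomy and are positive on nonempty open sets. For small $r$, the bounded measurable function $x\mapsto\nu_x\{\delta(x,\cdot)<r\}$ is nondecreasing along orbits. It is therefore constant along almost every orbit, for all rational $r$. A strict decrease of $\delta$ under holonomy would strictly increase one of these functions. By continuity, holonomy preserves $\delta$ everywhere.

Consequently, holonomy in $A$ is defined on $\delta$-balls of a fixed radius for all positive and negative times. It maps these balls onto one another and is uniformly bi-Lipschitz.

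*Local connectedness.* Let $x\in A$ and $X=A\cap D_x$. Choose $t_j\to\infty$ with $x_{t_j}\to x$. A subsequence of $h_x^{t_j}$ converges uniformly on a small disc to a Lipschitz map into $X$ that fixes $x$. For small $r$, the image of $D_x(r)$ is connected, has diameter $O(r)$, and contains $\{y\in X:\delta(x,y)<r\}$. Since $x$ was arbitrary, $A$ and its local transversals are locally connected.

*Numbering the returns.* Fix a small $r>0$. Call $t\in\mathbb R$ a *return* of $x$ if $x_t\in D_x$ and $\delta(x,x_t)<r$. Returns are uniformly separated in time. List them in increasing order as $T_j(x)$, $j\in\mathbb Z$, with $T_0=0$.

As $x$ moves along its orbit, holonomy moves the returns continuously, without collisions, and preserves their distances. It therefore carries the $j$th return to the $j$th return. In particular, $\delta_j(x)=\delta(x,x_{T_j(x)})$ is constant along orbits.

A return of any $y\in A$ persists, with bounded index, at nearby points of the dense orbit of $x$. Its distance is therefore one of the countably many numbers $\delta_j(x)$. Decrease $r$ so that it is not one of these numbers, and renumber. Then no return appears or disappears under a small motion of the base point. So each $T_j$ is continuous on $A$, and each $\delta_j$ is constant.

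*A local group.* Fix $x$ and a small connected open neighborhood $X_0$ of $x$ in $X$. For $\delta_j<r/2$, let $\gamma_j\colon X_0\to X$ be the holonomy along $[0,T_j(x)]$, followed by projection to $D_x$.

For $y\in X_0$, this holonomy selects a return of $y$ that depends continuously on $y$. By connectedness, it is the $j$th return. Since holonomy carries $j$th returns to $j$th returns,

$$\gamma_i\gamma_j=\gamma_j\gamma_i$$

wherever both sides are defined.

The points $\gamma_jx$ are distinct and dense near $x$, and the maps $\gamma_j$ are uniformly bi-Lipschitz. The symmetric operation $\gamma_ix+\gamma_jx:=\gamma_i\gamma_jx$ is thus Lipschitz in both arguments. It extends to a commutative and associative operation near $x$, with identity $x$ and with $\gamma_ix+y=\gamma_iy$. The inversion $\gamma_jx\mapsto\gamma_j^{-1}x$ extends continuously as well, because translations are uniformly bi-Lipschitz.

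A neighborhood of $x$ in $X$ is therefore a locally compact, locally connected, finite-dimensional abelian local group. By the two quoted results, it is locally isomorphic to some $\mathbb R^m$. Let $X_1\subset X_0$ correspond to a small open ball about $0$. Every orbit segment with both ends in $X_1$ is given by some $\gamma_j$ with $\delta_j$ small. This $\gamma_j$ is a translation on all of $X_1$.

*The universal cover.* It follows that $A$ is a closed topological manifold of dimension $m+1$, with transverse charts that differ by translations. On the universal cover $\tilde A$, these charts continue to a map $\mathcal D\colon\tilde A\to\mathbb R^m$. This map is constant on orbits, and deck transformations change it by translations.

The orbits through a lift of $X_1$ form an open set homeomorphic to $X_1\times\mathbb R$. If two such sets share one orbit, they share all orbits over the intersection of their images in $\mathbb R^m$. This holds because that intersection is convex and each $\gamma_j$ is defined on all of $X_1$. Moreover, every orbit in $A$ meets the concentric ball of half the radius in $X_1$.

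Hence the orbit space of $\tilde A$ is a covering space of $\mathbb R^m$, and so it is homeomorphic to $\mathbb R^m$. Thus $\tilde A$ is a principal $\mathbb R$-bundle over $\mathbb R^m$. We conclude that $\tilde A\cong\mathbb R^m\times\mathbb R$, with the flow translating the last factor.

The translation homomorphism $\pi_1(A)\to\mathbb R^m$ is injective, since there is no periodic orbit. So $\pi_1(A)$ is free abelian. Its rank is $m+1$, because $A$ is a closed aspherical manifold. Its image spans $\mathbb R^m$, because $A$ is compact.

Choose a homomorphism $\pi_1(A)\to\mathbb R$ which, together with the translation homomorphism, embeds $\pi_1(A)$ as a lattice in $\mathbb R^{m+1}$. Represent it by a smooth closed form $\zeta_0$ on $N$, with primitive $\theta$ on $\tilde A$. The map $(\mathcal D,\theta)$ is proper, and the flow on $\tilde A$ is proper and preserves $\mathcal D$. By compactness of $A$, there is $T$ with $|\theta\circ\Phi^T-\theta|\ge1$ everywhere. Since $A$ is connected, we may change the sign of $\zeta_0$ if necessary to obtain

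$$\int_0^T\zeta_0(f)(x_t)\,dt>0\qquad\text{for all }x\in A.\tag{9}$$

*Conclusion.* For large $S$, (9) shows that the closed form

$$\zeta=\int_S^{S+T}(\Phi^t)^*\zeta_0\,dt$$

satisfies $\zeta(f)>0$ on all of $N$. The flow of $f/\zeta(f)$ preserves $\zeta$ and has bounded transverse derivative. Its full derivative is therefore bounded for $t\ge0$.

On $A$, this flow is minimal and equicontinuous. It is thus conjugate to a minimal translation flow on a compact connected abelian group. Since $A$ is a manifold, the group is a torus, and minimality means that the frequencies are rationally independent. $\square$
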